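\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\conv}[1]{\langle #1\rangle}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\disteq}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Ensembles of deep CNNs provably learn\\ continuous rotations on a square grid}
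\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles of neural networks trained on augmented data are known to be equivariant when the group maps the architecture to itself. This excludes a standard use of augmentation: rotating the inputs of a convolutional network by arbitrary angles. We prove that depth can supply the symmetry that the architecture lacks. We consider orthogonally initialized CNNs with a fixed number of channels and all layers trained by SGD, in the limit where the depth grows in proportion to the number of pixels. The ensemble becomes equivariant to a rotation or reflection, for all tasks, if and only if that map preserves one $2\times2$ matrix, the spatial covariance of the initial filters. The filter support needs no symmetry, the images need no smoothness, and individual ensemble members do not become equivariant. We also prove non-asymptotic bounds. For $3\times3$ filters and smooth images, the equivariance error at depth $N$ is $O(N^{-1})$ for an initialization with the symmetry of the square, and $O(N^{-2})$ for a tuned one.
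\end{abstract}

\section{Introduction}
A microscope slide can be inserted at any angle, so a network that labels cells should give the same answer however the image is turned. The usual recipe is to take an ordinary convolutional neural network (CNN) with $3\times3$ filters and to rotate each training image by a random angle. Can this recipe be guaranteed to produce an equivariant model, even on images unlike those seen in training?

For \emph{ensembles} of networks, guarantees of this kind were found by Gerken and Kessel \cite{GK} at infinite width, and by Nordenfors and Flinth \cite{NF} for finite networks trained by stochastic gradient descent (SGD). The argument moves the rotation from the image to the weights. It therefore needs the rotated weights to be admissible: the \emph{architecture space} must be invariant. A $3\times3$ filter can be turned by $90^\circ$, but not by $30^\circ$. For the recipe above, the theory thus stops at the eight symmetries of the square. In the experiments of \cite{NF}, ensembles nevertheless come unexpectedly close to equivariance for rotations by $22.5^\circ$ and for lopsided filters. The reason is left open there.

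This article establishes a second mechanism for equivariance, which needs no invariance of the architecture. The random walk on the square lattice has eight symmetries, but its scaling limit is isotropic, because the limit remembers only the covariance of a step. We prove that the same happens to the distribution of a \emph{trained} deep network.

\subsection{Literature review}
The work closest to this one is \cite{NF}, whose setting and whose symmetry argument (Lemma \ref{lem:rotate}) we adopt. It builds on the architecture spaces of \cite{NOF} and the equivariant training algorithms of \cite{LZA}. Related results concern the mean-field limit \cite{MF}, kernels \cite{PD}, Bayesian networks \cite{DFG} and weight averaging \cite{HFG}. The equivariance guarantees in this line of work rest on an action of the group on the parameters. For a single identifiable network, exact equivariance even forces group actions on the hidden layers \cite{SMBK}. We know of no earlier guarantee for trained CNN ensembles under rotations that do not preserve the grid.

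Central limit effects in the depth are known at initialization. Effective receptive fields are approximately Gaussian, with a radius that grows like the square root of the depth \cite{Luo}. Xiao et al.\ \cite{Xiao} analyzed the decay of spatial Fourier modes at infinite width, and introduced the random orthogonal filters that make very deep plain CNNs trainable. Our scaling of the non-linearity is that of differential equation models of networks \cite{RH}, and is akin to shaped activations \cite{LNR}.

Our main tool is Lindeberg's replacement method \cite{Cha}. Universality in the law of the weights is known for \emph{wide} networks \cite{Han,GY,GKR}. Here the width is fixed, and we replace whole layers inside a training run. The idea that a few isotropic lattice moments give isotropic macroscopic behavior is classical in lattice models of fluids \cite{FHP}, and the weights in Example \ref{ex:shift} are taken from \cite{QHL}.

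\subsection{Contribution}
We write $N$ for the depth and $h$ for the width of a pixel. The main regime is $Nh^2\to\lambda\in(0,\infty)$, in which the effective receptive field covers a fixed part of the image.

\paragraph{A sharp criterion} To an orthogonal initialization we attach a $2\times2$ matrix $\Sigma$. In the limit, an ensemble trained with augmentation is equivariant to $g$ for all tasks if and only if $g\Sigma g^T=\Sigma$ (Theorem \ref{thm:main}). This holds for every number of channels from two up, for all square-integrable images, and for the usual interpolation schemes. The criterion is met, for all of $\Or(2)$, by the filters of \cite{Xiao} and by some filters whose support has no symmetry at all. Refining the grid does not by itself produce the effect: it fails for anisotropic $\Sigma$, and it fails for individual members.

\paragraph{Rates} For smooth images, we bound the error at every depth and resolution in terms of the number of isotropic moments of the filters (Theorem \ref{thm:rate}). A similar bound holds for depthwise separable networks whose spatial filters are trained with much larger steps (Theorem \ref{thm:depthwise}).

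\paragraph{Universality} Behind these results is a comparison theorem: up to a small error, a trained ensemble depends on its filters only through a few moments (Theorem \ref{thm:univ}). The training dynamics are not linearized.

\paragraph{Limitations} We treat planar images, stride one, smooth activations and a last layer initialized at zero, without biases or normalization. The number of training steps is arbitrary, but the constants depend on it. At large depth the initial layers must be essentially non-expansive, which excludes i.i.d.\ Gaussian filters. The networks in the experiments of \cite{NF} are therefore not literally covered.

\paragraph{Paper outline} Section \ref{sec:prel} describes the setting. Section \ref{sec:mom} introduces moments of filters and the matrix $\Sigma$. Section \ref{sec:main} contains the main results. The computation behind the negative statements is in Appendix \ref{app:nec}, and Appendix \ref{app:tanh} treats plain $\tanh$ networks.

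\section{Preliminaries}\label{sec:prel}
An \emph{image} with $C$ channels is an element of $X=L^2(\R^2;\R^C)$. Inputs with fewer channels are padded with zeros. We call an image \emph{smooth} if it lies in every Sobolev space $H^s$. A closed subgroup $G\subseteq\Or(2)$ acts on images by $(gx)(u)=x(g^{-1}u)$, and on the output space $Y=\R^k$ by some orthogonal representation, written $y\mapsto gy$. Translations are written $(\tau_vx)(u)=x(u+v)$.

A \emph{filter} on a finite set $\Omega\subset\R^2$ is a map $\psi:\Omega\to\R^{C\times C}$. Its convolution operator at pixel width $h$ and its symbol are
\[
\conv{\psi}_h=\sum_{\omega\in\Omega}\psi(\omega)\tau_{h\omega},\qquad \hat\psi(\theta)=\sum_{\omega\in\Omega}\psi(\omega)e^{\mathrm{i}\omega\cdot\theta}.
\]
The number $\norm{\psi}=\sup_\theta\norm{\hat\psi(\theta)}$ bounds each $\norm{\psi(\omega)}$, and it bounds the norm of $\conv{\psi}_h$ on every $H^s$ for every $h\ge0$. The rotated filter $g\psi$ is defined on $g\Omega$ by $(g\psi)(g\omega)=\psi(\omega)$. Our networks have $\Omega\subset\Z^2$. Filters off the grid occur only in the analysis.

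We consider CNNs with $N$ convolutional layers $A_i=\conv{\psi_i}_h$, $0\le i<N$, and a fully connected head $w\in L^2(\R^2;\R^{k\times C})$:
\begin{equation}\label{eq:net}
x_0=x,\qquad a_i=A_ix_i,\qquad x_{i+1}=\sigma(a_i),\qquad \Phi(x)=\int w\,x_N .
\end{equation}
The non-linearity $\sigma$ acts entrywise. A \emph{pixel image} is an image that is constant on each square $h(n+[-\frac12,\frac12)^2)$, $n\in\Z^2$. On pixel images, \eqref{eq:net} is an ordinary CNN, and the integral is $h^2$ times a sum over pixels.

\begin{assumption}\label{ass:sigma}
$\sigma=\id+\phi/N$, where $\phi$ is smooth, $\phi(0)=0$, and every derivative of $\phi$ of order at least one is bounded.
\end{assumption}
The network as a whole then has a non-linearity of order one. An example is $\phi=\tanh$.

\begin{assumption}\label{ass:init}
Initially $w=0$, and the filters are independent copies of a random filter $\psi$ with $\norm{\psi}\le1+\kappa/N$ for a constant $\kappa$.
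\end{assumption}
At a fixed depth, these assumptions allow $\sigma=\tanh$ and every bounded filter distribution. At large depth, they keep the signal from exploding.

\begin{assumption}
The loss $\ell:Y\times Y\to\R$ is smooth, and $\ell(gy,gy')=\ell(y,y')$ for all $g\in G$.
\end{assumption}

\subsection{Training algorithms}
We run $T$ steps of SGD with step sizes $\gamma_t$. For one example $(x,y)$, backpropagation computes
\begin{equation}\label{eq:back}
\begin{gathered}
\zeta=\nabla_1\ell(\Phi(x),y),\qquad p_N=w^T\zeta,\qquad q_i=\sigma'(a_i)p_{i+1},\qquad p_i=A_i^*q_i,\\
\Gamma_i(v)=\int q_i\,(\tau_vx_i)^T .
\end{gathered}
\end{equation}
The gradient with respect to $\psi_i(\omega)$ is $\Gamma_i(h\omega)$. If $\Omega_i$ is the set of trainable positions in layer $i$, the update is the average over the batch of
\begin{equation}\label{eq:update}
A_i\leftarrow A_i-\frac{\gamma_t}{N}\sum_{\omega\in\Omega_i}\Gamma_i(h\omega)\tau_{h\omega},\qquad w\leftarrow w-\gamma_t\,\zeta x_N^T .
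\end{equation}
For pixel images and $Nh^2=1$, this is plain SGD with the one learning rate $\gamma_t/N$ for the filters and for the head weights $h^2w$.

A \emph{schedule} $S$ is a list of $T$ batches. We write $\Xi(\bpsi,\bOm;S,z)$ for the output on the test image $z$ after training on $S$, with initial filters $\bpsi=(\psi_i)$ and trainable positions $\bOm=(\Omega_i)$. If all $\Omega_i$ equal $\Omega$, we write $\Omega$ for $\bOm$. The formulas make sense also when $\psi_i$ is not supported on $\Omega_i$, and we will use this freedom.

Throughout, $0<h\le1$. The letter $K$ denotes constants that may depend on $C$, $\kappa$, $\ell$, $T$, the $\gamma_t$, and the orders of the derivatives and Sobolev spaces at hand. They may also depend on bounds for the derivatives of $\phi$, the size and radius of the supports, the labels, and the norms of the images. \emph{They never depend on $N$, $h$ or the random draws.}

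\begin{lemma}[Moving the filters]\label{lem:rotate}
For $g\in G$ we have $\Xi(g\bpsi,g\bOm;gS,gz)=g\,\Xi(\bpsi,\bOm;S,z)$. Moreover, $\Xi$ does not change if $\psi_i$ and $\Omega_i$ are translated by a common vector $m_i\in\R^2$, for each $i$.
\end{lemma}
\begin{proof}
Since $g\tau_vg^{-1}=\tau_{gv}$, rotating all filters and replacing $w$ by $u\mapsto g\,w(g^{-1}u)$ turns $\Phi$ into $g\circ\Phi\circ g^{-1}$. This map is a linear isometry on the parameters of each layer, it fixes $w=0$, and it turns the loss on a batch into the loss on the rotated batch. It therefore commutes with gradient steps. The same argument applies to translating the filters and replacing $w$ by $\tau_{h\sum_i m_i}w$, which leaves $\Phi$ unchanged.
\end{proof}

\subsection{Ensembles}
Let $D\subset X\times Y$ be a finite dataset. We draw batches from $D$, independently of the initialization, and transform each drawn example by an independent Haar-distributed element of $G$. The resulting \emph{augmented schedule} $S$ satisfies $gS\disteq S$. Lemma \ref{lem:rotate} hence gives
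\begin{equation}\label{eq:key}
\E\,\Xi(\bpsi,\Omega;S,gz)-g\,\E\,\Xi(\bpsi,\Omega;S,z)=\E\,\Xi(\bpsi,\Omega;S,gz)-\E\,\Xi(g\bpsi,g\Omega;S,gz).
\end{equation}
If $g\Omega=\Omega$ and $g\psi\disteq\psi$, the right-hand side vanishes, which is the theorem of \cite{NF} in this setting. We are interested in the opposite situation. For the $3\times3$ square and a rotation that is not a multiple of $90^\circ$, the sets $\Omega$ and $g\Omega$ share only the origin.

An actual CNN never sees $gx$, but a pixel image $P_h^gx$. We allow any consistent way of producing it.
\begin{assumption}\label{ass:pixel}
For every image $x$ under consideration, $P_h^gx$ is measurable in $g$, bounded in $L^2$ uniformly in $g$ and $h$, and tends to $gx$ in $L^2$ as $h\to0$, for each $g$.
\end{assumption}
\begin{example}[Interpolation and sampling]
One may average $x$ over each pixel and rotate the result with bilinear or nearest-neighbor interpolation. These operators are uniformly bounded on $L^2$ and converge on continuous functions of compact support, so the assumption holds for all $x\in X$. For smooth $x$, one may also use \emph{point sampling}, where pixel $n$ gets the value $(gx)(hn)$.
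\end{example}

Let $\Phi^T$ be the random network trained on the pixel versions of the augmented examples. Its \emph{equivariance defect} at a test image $z$ is
\[
\Delta_g(z)=\Phi^T(P_h^gz)-g\,\Phi^T(P_h^{\id}z).
\]
The ensemble is the mean $\E\,\Phi^T$, and its defect is $\E\,\Delta_g(z)$. The image $z$ need not be related to $D$.

\section{The moment formalism}\label{sec:mom}
We will replace invariance of the architecture by invariance of finitely many numbers. For a multi-index $\alpha\in\mathbb{N}_0^2$, the \emph{moment} of a filter is the matrix $M_\alpha=\sum_\omega\omega^\alpha\psi(\omega)$. We give its entries the \emph{weight} $|\alpha|$. The weight of a product is the sum of the weights.

\begin{definition}[Invariance to finite order]
Two random filters \emph{agree to order $r$} if they give the same value to $\E[f(M_0)P]$, for every bounded measurable $f$ and every monomial $P$ of weight at most $r$ in the entries of the $M_\alpha$, $\alpha\ne0$. Two finite sets agree to order $r$ if their power sums $\sum_\omega\omega^\alpha$ coincide for $|\alpha|\le r$. A random filter or a set is \emph{$G$-invariant to order $r$} if it agrees to order $r$ with all its images under $G$.
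\end{definition}
In particular, two sets of equal size agree to order zero.

\begin{example}[The symmetry of the square]\label{ex:square}
If a set, or the law of a filter, has the eight symmetries of the square, then it is $\Or(2)$-invariant to order $3$. Indeed, for fixed $f$ and fixed channel indices, the numbers in the definition are components of tensors of order at most $3$ on $\R^2$. Those of odd order vanish by symmetry under $-I$. A tensor of order $2$ with the symmetries of the square is a multiple of the identity.
\end{example}

\begin{example}[Exchangeable filters]\label{ex:exch}
Let the matrices $\psi(\omega)$, $\omega\in\Omega$, be exchangeable, for instance i.i.d. If $\Omega$ is $G$-invariant to order $r$, then so is $\psi$. Indeed, $\E[f(M_0)\prod_j\psi(\omega_j)_{c_jc_j'}]$ depends on the $\omega_j$ only through which of them coincide. By inclusion--exclusion, $\E[f(M_0)P]$ is then a polynomial in the power sums of degree at most $r$, with the same coefficients for $\psi$ and for $g\psi$.
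\end{example}

\begin{example}[Running example: shift filters]\label{ex:shift}
Let $\mu$ be a probability distribution on $\Omega$. Draw $\omega_1,\dots,\omega_C\sim\mu$ and Haar-distributed $H,H'\in\Or(C)$, all independently, and set
\[
\hat\psi(\theta)=H\diag(e^{\mathrm{i}\omega_1\cdot\theta},\dots,e^{\mathrm{i}\omega_C\cdot\theta})H'.
\]
Then $\norm\psi=1$ and $M_\alpha=H\diag(\omega_c^\alpha)H'$. Hence $\psi$ is $G$-invariant to order $r$ whenever the moments of $\mu$ up to order $r$ are $G$-invariant. On the $3\times3$ square, the lattice Boltzmann weights \cite{QHL}
\begin{equation}\label{eq:lb}
\mu=\frac1{36}\begin{pmatrix}1&4&1\\4&16&4\\1&4&1\end{pmatrix}
\end{equation}
give $\Or(2)$-invariance to order $5$. The two coordinates are then independent and symmetric, with second and fourth moment $\frac13$, as for a Gaussian of variance $\frac13$.
\end{example}

\subsection{The isotropy criterion}
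For the following initializations, all moments of weight at most two reduce to a single matrix.

\begin{definition}[Orthogonal initialization]
Let $C\ge2$. A random filter is an \emph{orthogonal initialization} if $\hat\psi(\theta)$ is unitary for every $\theta$, and $H\psi H'\disteq\psi$ for all $H,H'\in\Or(C)$.
\end{definition}

The \emph{center} of such a filter is $m=\frac1C\sum_\omega\tr(M_0^T\psi(\omega))\,\omega$, and the \emph{centered filter} is $\psi^\circ=\psi(\cdot+m)$. Put $\chi=M_0^T\psi^\circ$ and expand
\[
\hat\chi(\theta)=I+\mathrm{i}B(\theta)-\tfrac12B_2(\theta)+O(|\theta|^3),
\]
where $B(\theta)=\sum_\omega(\omega\cdot\theta)\chi(\omega)$ and $B_2(\theta)=\sum_\omega(\omega\cdot\theta)^2\chi(\omega)$. The choice of $m$ makes $B$ traceless. Comparing terms in $\hat\chi^*\hat\chi=I$ gives $B=B^T$ and $B_2+B_2^T=2B^2$.

\begin{definition}[Spatial covariance]
The \emph{spatial covariance} of an orthogonal initialization is the symmetric $2\times2$ matrix $\Sigma$ with $\theta^T\Sigma\theta=\frac1C\,\E\tr B(\theta)^2$.
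\end{definition}
The spatial covariance of $g\psi$ is $g\Sigma g^T$.

\begin{lemma}[The covariance determines the moments of weight two]\label{lem:cov}
For an orthogonal initialization, $M_0$ is Haar-distributed and independent of $\chi$, and $H\chi H^T\disteq\chi$ for all $H\in\Or(C)$. With $c_0=\frac{2C}{(C-1)(C+2)}$, we have for all symmetric traceless $U$
\begin{equation}\label{eq:second}
\E B(\theta)=0,\qquad \E B_2(\theta)=(\theta^T\Sigma\theta)I,\qquad \E\big[\tr(UB(\theta))\,B(\theta')\big]=c_0(\theta^T\Sigma\theta')\,U .
\end{equation}
In particular, if two orthogonal initializations have the same $\Sigma$, their centered filters agree to order $2$.
\end{lemma}
\begin{proof}
Replacing $\psi$ by $H\psi$ turns $(M_0,\chi)$ into $(HM_0,\chi)$, and replacing it by $\psi H^T$ turns $\chi$ into $H\chi H^T$. This proves the first sentence. It follows that $\E B$ and $\E B_2$ are multiples of $I$, and we find them by taking traces. The last expectation in \eqref{eq:second} is an $\Or(C)$-equivariant linear function of $U$. The symmetric traceless matrices form an absolutely irreducible representation of dimension $(C-1)(C+2)/2$, so this function is a scalar. Its trace is $\E\tr B(\theta)B(\theta')=C\,\theta^T\Sigma\theta'$. Finally, $\psi^\circ=M_0\chi$, and \eqref{eq:second} lists the means of all monomials of weight $1$ and $2$ for $\chi$.
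\end{proof}

\begin{example}[The filters of Xiao et al.]
The orthogonal filters of \cite{Xiao} have the symbol
\[
\hat\psi(\theta)=H\prod_j\big(P_j+(I-P_j)e^{\mathrm{i}\theta_1}\big)\big(Q_j+(I-Q_j)e^{\mathrm{i}\theta_2}\big).
\]
Let $H$ be Haar-distributed, and independently let the $P_j,Q_j$ be i.i.d.\ orthogonal projections with a conjugation-invariant law. Then $-B(\theta)$ is the traceless part of $\theta_1\sum_jP_j+\theta_2\sum_jQ_j$. The traceless parts of the two sums are i.i.d.\ with mean zero, so $\Sigma$ is a multiple of $I$.
\end{example}

\begin{example}[Asymmetric supports]\label{ex:asym}
For shift filters, $m$ is the mean of the $\omega_c$, and $\Sigma=(1-\frac1C)\Cov(\mu)$. The asymmetric support of \cite{NF} is
\[
\Omega^{\mathrm{as}}=\{(\pm1,0),\,(0,\pm1),\,(-1,1)\}.
\]
The uniform distribution on it has covariance $\frac1{25}\left(\begin{smallmatrix}14&-4\\-4&14\end{smallmatrix}\right)$, which is not isotropic. If the corner starts at zero but remains trainable, the covariance is $\frac12I$. Isotropy does not require any symmetry. The set
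\[
\Omega^*=\{\pm(2,1),\ \pm(1,-1),\ (1,0),\ (0,-2),\ (-1,2)\}
\]
has mean zero and covariance $\frac{12}{7}I$. An isometry of $\Omega^*$ fixes the mean, the only point of norm $1$ and the only point of norm $2$, so it is the identity.
\end{example}

\section{Equivariance of deep augmented ensembles}\label{sec:main}
By \eqref{eq:key}, we must compare a network with its rotated copy. We do so one layer at a time. If a filter is shrunk to a point, rotating it has no effect. We expand the trained output around this point and find that the Taylor coefficients involve only moments. The work lies in bounding the remainder uniformly in the depth, although the layer affects all other layers through training.

\subsection{Stochastic gradient descent}
Let $I_hf=h^2\sum_{n\in\Z^2}f(hn)$, and let $\nu\ge3$ be an integer. The Fourier transform of a product $ff'$ is bounded by $K|\xi|^{-\nu}\norm f_{H^\nu}\norm{f'}_{H^\nu}$. Poisson summation hence gives
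\begin{equation}\label{eq:quad}
\Big|I_h(ff')-\int ff'\Big|\le Kh^\nu\norm f_{H^\nu}\norm{f'}_{H^\nu}.
\end{equation}

\begin{lemma}[Training is smooth, uniformly in the depth]\label{lem:smooth}
Fix a schedule and a test image, with all images smooth, and initial filters with $\norm{\psi_i}\le1+\kappa/N$. For $\eps\in[0,1]$, let $\Xi(\eps)$ be the trained output after one of the following changes.
\begin{enumerate}[(a)]
\item One layer $j$ is initialized at $\conv{\psi_j}_\eps$ instead of $\conv{\psi_j}_h$.
\item In the update \eqref{eq:update} of every layer, $h$ is replaced by $\eps$.
\item The integrals in \eqref{eq:net} and \eqref{eq:back} are replaced by $\int+\,\eps h^{-\nu}(I_h-\int)$.
\end{enumerate}
Then $\Xi$ is smooth in $\eps$, and each of its derivatives is bounded by a constant $K$.
\end{lemma}
\begin{proof}
We use three standard facts about functions on the plane \cite[Ch.~13]{Tay}. For $s\ge2$, the space $H^s$ is an algebra that embeds in $L^\infty$. If $F$ is smooth and $F(0)=0$, then $a\mapsto F(a)$ is a smooth map of this algebra, and $\norm{F(a)}_{H^s}/\norm a_{H^s}$ is bounded in terms of $\norm a_{L^\infty}$. Finally, $\norm f_{L^4}^2\le K\norm f_{L^2}\norm{\nabla f}_{L^2}$. The chain rule and the last inequality give
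\begin{equation}\label{eq:low}
\norm{\phi(a)}_{H^1}\le K\norm a_{H^1},\qquad \norm{\phi(a)}_{H^2}\le K(1+\norm a_{H^1})\norm a_{H^2}.
\end{equation}
We also use Gr\"onwall's inequality: if $u_{i+1}\le(1+K/N)u_i+v_i$ for non-negative numbers and $i<N$, then $\max_iu_i\le e^K(u_0+\sum_iv_i)$.

Call an $\eps$-dependent image \emph{controlled} if it is smooth in $\eps$ and each derivative $\partial^n=\partial_\eps^n$, $n\ge0$, is bounded in each $H^s$ by a constant $K$. Controlled vectors and matrices are defined likewise. We prove by induction over the training steps that $w$ is controlled and that, for all $s\geq0$ and $n\ge1$,
\begin{equation}\label{eq:ind}
\norm{A_i}_{H^s\to H^s}\le1+\frac KN,\qquad \sum_{i}\sup_\eps\norm{\partial^nA_i}_{H^{s+n}\to H^s}\le K .
\end{equation}
The $A_i$ are Fourier multipliers, so the same bounds then hold for the $A_i^*$. At initialization, \eqref{eq:ind} holds because at most one layer depends on $\eps$, and $\partial^n\tau_{\eps\omega}=(\omega\cdot\nabla)^n\tau_{\eps\omega}$. Assume now that the claim holds before some step.

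\emph{Forward pass.} We have $x_{i+1}=a_i+\phi(a_i)/N$. By \eqref{eq:low} and Gr\"onwall's inequality, the $x_i$ and $a_i$ are bounded first in $H^1$, and then in $H^2$. They are thus bounded in $L^\infty$, and a third application bounds them in every $H^s$.

Next let $n\ge1$, and suppose that their $\eps$-derivatives of order less than $n$ are bounded in all Sobolev norms. We have
\begin{align*}
\partial^na_i&=A_i\,\partial^nx_i+\sum_{l=1}^n\binom nl(\partial^lA_i)\,\partial^{n-l}x_i,\\
\partial^nx_{i+1}&=\Big(1+\frac{\phi'(a_i)}N\Big)\partial^na_i+\frac{\varrho_i}N,
\end{align*}
where $\varrho_i$ is a sum of products of a function $\phi^{(l)}(a_i)$ with lower derivatives of $a_i$. Let $s\ge2$. Each $\phi^{(l)}(a_i)$ is a constant plus a bounded element of $H^s$, so multiplication by it is bounded on $H^s$, and $\norm{\varrho_i}_{H^s}\le K$. By \eqref{eq:ind}, the $H^s$ norms of the sums over $l$ add up, over all $i$, to at most $K$. Since $\partial^nx_0=0$, Gr\"onwall's inequality bounds $\partial^nx_i$ and $\partial^na_i$ in $H^s$. So the $x_i$ and $a_i$ are controlled. Hence so are $\Phi(x)$ and $\zeta$, where in case (c) we use \eqref{eq:quad}.

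\emph{Backward pass.} The image $p_N$ is controlled, and $p_i=A_i^*(1+\phi'(a_i)/N)p_{i+1}$. Differentiate this $n\ge0$ times. The term containing $\partial^np_{i+1}$ has $H^s$ norm at most $(1+K/N)\norm{\partial^np_{i+1}}_{H^s}$. Every other term contains a lower derivative of $p_{i+1}$, together with a derivative of $A_i^*$ or a factor $1/N$. By induction on $n$, the norms of these terms add up, over all $i$, to at most $K$. So the $p_i$ and $q_i$ are controlled.

\emph{Update.} The matrices $\Gamma_i(h\omega)$, or $\Gamma_i(\eps\omega)$ in case (b), are now controlled. The increment of each $A_i$ therefore has norm at most $K/N$ on $H^s$, and its $n$th derivative has norm at most $K/N$ from $H^{s+n}$ to $H^s$. The increment of $w$ is controlled. This completes the induction. A last forward pass, on the test image, proves the lemma.
\end{proof}

\begin{lemma}[Taylor coefficients see only moments]\label{lem:jets}
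In case (a), $\Xi^{(n)}(0)$ is a linear combination of the monomials of weight $n$ in the moments $M_\alpha$, $\alpha\neq0$, of $\psi_j$. The coefficients depend on $\psi_j$ only through $M_0$, and they do so continuously. In case (b), $\Xi^{(n)}(0)$ depends on the $\Omega_i$ only through their power sums of degree at most $n$.
\end{lemma}
\begin{proof}
The training run is a finite sequence of sums, products, translations, integrals and applications of smooth functions. We claim that every quantity computed in it has the stated property, for all $n$. By the product and chain rules, the listed operations preserve the property. It remains to look at the places where $\eps$ enters.

In case (a), it enters through $\conv{\psi_j}_\eps$ and its adjoint. The $n$th derivative of $\conv{\psi_j}_\eps$ at zero is $\sum_{|\alpha|=n}\frac{n!}{\alpha!}M_\alpha\nabla^\alpha$, which has weight $n$. In case (b), both $\eps$ and $\Omega_i$ enter only through operators
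\[
\sum_{\omega\in\Omega_i}\Big(\int q\,(\tau_{\eps\omega}x)^T\Big)\tau_{\eps\omega}
\]
and their adjoints, where $q$ and $x$ were computed earlier. For fixed $q$ and $x$, the $n$th derivative at zero is the sum over $\Omega_i$ of a homogeneous polynomial of degree $n$ in $\omega$. Since the operator is bilinear in $q$ and $x$, the product rule applies here as well.
\end{proof}

\begin{theorem}[Universality of trained ensembles]\label{thm:univ}
Fix a schedule $S$ and a test image $z$, with all images smooth, and let Assumption \ref{ass:init} hold for the random filters $\psi$ and $\psi'$.
\begin{enumerate}[(i)]
\item If $\psi$ and $\psi'$ agree to order $r$, then $|\E\,\Xi(\bpsi,\Omega;S,z)-\E\,\Xi(\bpsi',\Omega;S,z)|\le KNh^{r+1}$.
\item If each $\Omega_i$ agrees with $\Omega_i'$ to order $r'$, then $|\Xi(\bpsi,\bOm;S,z)-\Xi(\bpsi,\bOm';S,z)|\le Kh^{r'+1}$ for every draw of $\bpsi$.
\item For filters and trainable positions in $\Z^2$, point sampling all images changes $\Xi$ by at most $Kh^\nu$, for every $\nu\ge3$.
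\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\bpsi$ and $\bpsi'$ independent, and replace $\psi_j$ by $\psi'_j$ for one $j$ at a time. In each replacement, condition on the other layers. By Lemma \ref{lem:smooth}(a), the output is $\sum_{n\le r}\Xi^{(n)}(0)h^n/n!$ up to an error $Kh^{r+1}$. By Lemma \ref{lem:jets}, this polynomial has the same mean for $\psi_j$ and for $\psi_j'$. Now add up the $N$ errors.

(ii) By Lemmas \ref{lem:smooth}(b) and \ref{lem:jets}, both outputs are within $Kh^{r'+1}$ of the same Taylor polynomial.

(iii) Point sampling commutes with entrywise operations and with translations by $h\Z^2$. By induction, every image computed in the sampled run is thus the sampled version of the corresponding image in the run with $\int$ replaced by $I_h$, and the filters and outputs of the two runs coincide. The latter run is case (c) of Lemma \ref{lem:smooth} with $\eps=h^\nu$.
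\end{proof}

This gives our first equivariance result. It is valid at every depth and resolution.

\begin{theorem}[Rate of equivariance]\label{thm:rate}
Let $\psi$ be $G$-invariant to order $r$, and let $\Omega$ be $G$-invariant to order $r'$. For point-sampled smooth training and test images,
\[
\sup_{g\in G}|\E\,\Delta_g(z)|\le K\big(Nh^{r+1}+h^{r'+1}\big).
\]
\end{theorem}
\begin{proof}
Remove the sampling by Theorem \ref{thm:univ}(iii) with $\nu=r'+3$. Then apply parts (i) and (ii) to the right-hand side of \eqref{eq:key}, conditionally on $S$. The constants are uniform, since rotations preserve Sobolev norms.
\end{proof}

\begin{remark}
Take $G=\Or(2)$, $3\times3$ filters and $Nh^2=\lambda$. If the law of $\psi$ has the symmetries of the square, the defect is $O(N^{-1})$ by Example \ref{ex:square}. For shift filters with the weights \eqref{eq:lb}, it is $O(N^{-2})$.
\end{remark}

\subsection{Arbitrary images}
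Real images have edges, and interpolation adds artifacts on the scale of a pixel. The next lemma takes care of both.

\begin{lemma}[Training is continuous in the data, uniformly in the depth]\label{lem:cont}
For images in $X$, we have $|\Xi|\le K$, where $K$ depends on the images only through their $L^2$ norms. Fix $(S,z)$, and let the images of $(S',z')$ tend to those of $(S,z)$ in $L^2$, with the same labels. Then $\Xi(\bpsi,\bOm;S',z')\to\Xi(\bpsi,\bOm;S,z)$, uniformly in $N$, $h$ and the initial filters.
\end{lemma}
\begin{proof}
All norms in this proof refer to $L^2$. We have $|\sigma'|\le1+K/N$ and $\sigma(0)=0$. By the Cauchy--Schwarz inequality and induction over the steps, $\norm{A_i}\le1+K/N$, and the $x_i$, $p_i$ and $w$ have norm at most $K$. This proves the first claim.

Call a bounded set $\mathcal F\subset L^2$ \emph{tame} if $\sup_{f\in\mathcal F}\norm{\tau_vf-f}\to0$ as $v\to0$. By mollification, there is then for each $\eta>0$ an $R_\eta$ such that every $f\in\mathcal F$ is within $\eta$ of a function bounded by $R_\eta$. Consequently,
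\begin{equation}\label{eq:tame}
\norm{(\phi'(a)-\phi'(a'))f}\le K\big(R_\eta\norm{a-a'}+\eta\big)\qquad\text{for } f\in\mathcal F,\ a,a'\in X .
\end{equation}
With $a'=\tau_va$, this shows that the products $\phi'(a)f$ form a tame set when $a$ and $f$ range over tame sets. Tameness is also preserved by uniformly bounded operators that commute with translations, by linear combinations whose coefficients have bounded absolute sum, and by uniform approximation.

Consider the runs on the fixed data $(S,z)$, for all $N$, $h$ and initial filters at once. The $x_i$ and $a_i$ form a tame set, since they arise from finitely many images through $K$-Lipschitz maps that commute with translations. Hence so do the $w$ and the $p_N$. Now multiply out
\[
p_i=A_i^*\Big(1+\frac{\phi'(a_i)}N\Big)\cdots A_{N-1}^*\Big(1+\frac{\phi'(a_{N-1})}N\Big)p_N .
\]
There are at most $N^n/n!$ terms with exactly $n$ factors $\phi'$, each with the coefficient $N^{-n}$. For fixed $n$, their sums form a tame set, and they have norm at most $K^{n+1}/n!$. By uniform approximation, the $p_i$ form a tame set.

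We now compare with the primed run, and write $o(1)$ for quantities that tend to zero with the stated uniformity. Suppose that $N\max_i\norm{A_i-A_i'}$ and $\norm{w-w'}$ are $o(1)$ before a step. Gr\"onwall's inequality shows that $x_i-x_i'$ and $a_i-a'_i$ are $o(1)$, and hence so are $\zeta-\zeta'$ and $p_N-p_N'$. By \eqref{eq:tame} with $f=p_{i+1}$,
\[
\norm{p_i-p_i'}\le(1+K/N)\norm{p_{i+1}-p'_{i+1}}+o(1)/N .
\]
So $p_i-p_i'$, $q_i-q_i'$ and $\Gamma_i-\Gamma_i'$ are $o(1)$, and the hypothesis holds after the step. It holds initially, and a forward pass on the test image finishes the proof.
\end{proof}

We are ready for the main result. By a \emph{task}, we mean a choice of output space, loss, dataset, batch size, number of steps, step sizes and test image. The task and $\phi$ are kept fixed in the limit.

\begin{theorem}[Main theorem: the symmetries that deep ensembles learn]\label{thm:main}
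Let $\psi$ be an orthogonal initialization on any finite $\Omega\subset\Z^2$, with spatial covariance $\Sigma$. Train by SGD with random augmentation from $G$, let $g\in G$, and let $N\to\infty$ with $Nh^2\to\lambda\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $g\Sigma g^T=\Sigma$, then $\E\,\Delta_g(z)\to0$ for every task with images in $L^2$.
\end{enumerate}
Assume in addition that $\phi''(0)=0\ne\phi'''(0)$, as is the case for $\phi=\tanh$.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item If $g\Sigma g^T\ne\Sigma$, there is a task with $\liminf|\E\,\Delta_g(z)|>0$.
\item If $\Sigma$ is invertible and $g\ne\id$, there is a task with $\liminf\Var\Delta_g(z)>0$.
\end{enumerate}
The tasks in (ii) and (iii) have smooth images, scalar outputs and the square loss.
\end{theorem}
\begin{proof}
We prove (i) here, and (ii) and (iii) in Appendix \ref{app:nec}. First fix a schedule and a test image, with all images smooth, and drop them from the notation. Let $m_i$ be the center of $\psi_i$. The $m_i$ are bounded, and $\Omega-m_i$ agrees with $\Omega$ to order zero. By Lemma \ref{lem:rotate} and Theorem \ref{thm:univ}(ii),
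\[
\Xi(\bpsi,\Omega)=\Xi\big(\bpsi^\circ,(\Omega-m_i)_i\big)=\Xi(\bpsi^\circ,\Omega)+O(h).
\]
In the same way, $\Xi(g\bpsi,g\Omega)=\Xi((g\bpsi)^\circ,\Omega)+O(h)$. The filters $\psi^\circ$ and $(g\psi)^\circ$ agree to order $2$ by Lemma \ref{lem:cov}. Theorem \ref{thm:univ}(i) now gives
\begin{equation}\label{eq:final}
|\E\,\Xi(\bpsi,\Omega)-\E\,\Xi(g\bpsi,g\Omega)|\le K(Nh^3+h)\to0 .
\end{equation}
Smooth images are dense in $X$. By Lemma \ref{lem:cont}, the left-hand side of \eqref{eq:final} therefore tends to zero for every fixed schedule and test image. By dominated convergence over the augmented schedule, both sides of \eqref{eq:key} tend to zero.

Finally, by Assumption \ref{ass:pixel} and Lemma \ref{lem:cont}, passing to pixel images changes the trained output by a bounded amount. For each draw of the examples and augmentations, this amount tends to zero uniformly in the filters. A second application of dominated convergence proves (i).
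\end{proof}

\begin{remark}
A symmetric $2\times2$ matrix that commutes with a quarter turn is a multiple of $I$. So, in this limit, \emph{an orthogonal initialization that learns quarter turns from augmentation also learns all rotations and reflections from augmentation.} This applies to the filters of Xiao et al.\ and to uniform shift filters on the set $\Omega^*$, which has no symmetry.

For $\Omega^{\mathrm{as}}$, it is shown in \cite{NF} that no choice of hidden representations makes the architecture space invariant under quarter turns. By Example \ref{ex:asym}, the ensemble nevertheless learns all of $\Or(2)$ when the corner starts at zero. With the uniform initialization, it does not even learn quarter turns. The shallow experiments in \cite{NF} rank the two analogous initializations in the same order for quarter turns.
\end{remark}

\subsection{Filters trained with large steps}
On smooth images, the update \eqref{eq:update} is nearly constant across the support, so to leading order training changes how the channels are mixed. One may suspect that this is why the grid leaves no trace. We show that the mechanism survives when the spatial profile of the filters is trained with steps that are $N$ times larger.

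Consider a \emph{depthwise separable} network. The even layers are $1\times1$ convolutions, initialized and trained as before. The odd layers lie in the affine architecture space of filters on $\Omega$ with diagonal $\psi(\omega)$ and $\sum_\omega\psi(\omega)=I$. They are initialized independently from an exchangeable law whose diagonal entries are at least some $c_1>0$. They are trained by projected gradient steps \emph{without} the factor $1/N$:
\[
A_i\leftarrow A_i-\gamma_t\sum_{\omega\in\Omega}D_i(\omega)\tau_{h\omega},\qquad D_i(\omega)=\diag\Big(\Gamma_i(h\omega)-\frac1{|\Omega|}\sum_{\omega'\in\Omega}\Gamma_i(h\omega')\Big).
\]
Here $\diag$ keeps the diagonal part. To leading order, a step adds $h^2$ times a first-order differential operator to each layer. For $Nh^2=\lambda$, these increments are on the scale that matters in the limit.

\begin{theorem}[Depthwise separable networks]\label{thm:depthwise}
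Suppose that some translate of $\Omega$ is $G$-invariant to order $r$, and fix $\lambda>0$. For point-sampled smooth images, there are $h_0>0$ and $K$ such that $\sup_{g\in G}|\E\,\Delta_g(z)|\le KNh^{r+1}$ whenever $h\le h_0$ and $Nh^2\le\lambda$. In particular, the defect tends to zero with $h$ if the covariance of the set $\Omega$ is $G$-invariant.
\end{theorem}
\begin{proof}
We first extend Lemma \ref{lem:smooth} to this network, for case (c) and for the following case (a$'$): in one odd layer $j$, replace $h$ by $\eps\in[0,h]$ in both the initialization and the update.

Only the update step of the proof changes. Since $x_i$ and $q_i$ are controlled, $\Gamma_i(v)$ has bounded derivatives of all orders in $v$ and $\eps$. Hence $\norm{D_i(\omega)}\le Kh$. For small $h$, the filter entries thus stay non-negative during all $T$ steps. They sum to one, so $\norm{A_i}_{H^s\to H^s}\le1$. Since $\sum_\omega D_i(\omega)=0$, the increment of an odd layer $i\ne j$ is $-\gamma_t\sum_\omega D_i(\omega)(\tau_{h\omega}-\id)$. All $\eps$-derivatives of $D_i(\omega)$ are $O(h)$, so those of the increment have norm at most $Kh^2\le K\lambda/N$ from $H^{s+1}$ to $H^s$. For the single layer $j$, the $n$th derivative has norm at most $K$ from $H^{s+n}$ to $H^s$. So \eqref{eq:ind} is preserved.

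As before, case (c) removes the sampling. The proof of Lemma \ref{lem:rotate} applies unchanged, so \eqref{eq:key} holds and we may assume that $\Omega$ itself is $G$-invariant to order $r$. In case (a$'$), the proof of Lemma \ref{lem:jets} shows that $\Xi^{(n)}(0)$ is a combination of monomials of weight at most $n$ in the moments of $\psi_j$. The coefficients depend on the support of layer $j$ only through power sums of degree at most $n$. By Example \ref{ex:exch}, the mean of $\Xi^{(n)}(0)$ is the same for $(\psi,\Omega)$ and $(g\psi,g\Omega)$ when $n\le r$. Rotating the odd layers one at a time therefore costs $Kh^{r+1}$ each. For the last sentence of the theorem, center $\Omega$ at its mean and take $r=2$.
\end{proof}

\subsection{Finite ensembles}
Let $\widehat\Delta_g(z)$ be the defect of the average of $M$ independently trained networks. Lemma \ref{lem:cont} gives $|\Delta_g(z)|\le K$, so
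\[
\E\,|\widehat\Delta_g(z)|^2\le|\E\,\Delta_g(z)|^2+K^2/M .
\]
The number of members needed for a given accuracy is thus independent of the depth and the resolution. By Theorem \ref{thm:main}(iii), the order $1/M$ of the second term cannot be improved.

\subsection*{Conclusion}
An ensemble can learn far more symmetry from augmentation than its architecture has. For deep orthogonally initialized CNNs of finite width, the learnable rotations and reflections are exactly those that preserve the spatial covariance of the initial filters. This gives a guarantee for continuous rotations on a square grid, and a rule for choosing initializations that make the error small. Two questions remain open: whether the bounds can be made uniform in the training time, and whether the criterion extends to i.i.d.\ Gaussian filters when the width grows with the depth.

\appendix
\section{Anisotropic filters and individual members}\label{app:nec}
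We prove parts (ii) and (iii) of Theorem \ref{thm:main}. The plan is to expand the output first for faint images, and then for slowly varying ones.

\paragraph{The task} Let $Y=\R$ with the trivial action, $\ell(y,y')=\frac12(y-y')^2$, $T=1$ and $\gamma_1=1$. Let $z$ be a smooth image of compact support, to be chosen below. Let $x$ be smooth, radial, of compact support, and equal to the basis vector $e_1$ on an open disc about the origin that contains the support of $z$. Write $x_R=x(\cdot/R)$ and $z_R=z(\cdot/R)$. We train on the single example $(\delta^2x_R,1)$ and test on $\delta z_R$. We will first fix a large $R\ge1$, and then a small $\delta>0$.

By Lemma \ref{lem:cont} and dominated convergence, passing to pixel images changes the defect by $o(1)$ in mean square. We may thus work with exact images. Augmentation then fixes the training image. Let $F:x_0\mapsto x_N$ be the feature map at initialization. Since $w=0$, the step changes only the head, and the trained output is $\langle F(\delta^2x_R),F(\delta z_R)\rangle_{L^2}$.

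\paragraph{Faint images} In this paragraph, constants may depend on $R$. Write $\sigma(a)=ca+\frac\beta Na^3+\frac1NO(a^4)$, with $c=1+\phi'(0)/N$ and $\beta=\phi'''(0)/6\ne0$. Let $U_n=A_{n-1}\cdots A_0$. This operator is unitary on every $H^s$.

For the input $\delta z_R$, \eqref{eq:low} shows that all $a_i$ are $O(\delta)$ in $H^2$, and so in $L^\infty$. Unrolling the recursion gives $a_{n-1}=\delta c^{n-1}U_nz_R+O(\delta^3)$ in $L^2$. Inserting this into the cubic terms gives
\[
F(\delta z_R)=\delta c^NU_Nz_R+\frac{\beta\delta^3}N\sum_{n=1}^Nc^{N+2n-3}\,U_NU_n^{-1}(U_nz_R)^3+O(\delta^4)
\]
in $L^2$, with the cube taken entrywise. Likewise, $F(\delta^2x_R)=\delta^2c^NU_Nx_R+O(\delta^6)$. The leading term $\delta^3c^{2N}\langle x_R,z_R\rangle$ of the output does not change when $z$ is replaced by $gz$. Therefore
\begin{equation}\label{eq:faint}
\Delta_g(\delta z_R)=\beta\delta^5J+O(\delta^6),\qquad J=\frac1N\sum_{n=1}^Nb_n\int\big\langle U_nx_R,\ (U_ngz_R)^3-(U_nz_R)^3\big\rangle,
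\end{equation}
uniformly in $N$, $h$ and the filters. For large $N$, the numbers $b_n=c^{2N+2n-3}$ lie between two positive constants.

\paragraph{Averaging over the channels} Let $V_n$ be the product of the matrices $M_0$ of the layers $n-1,\dots,0$, and let $\tilde\chi_i=V_i^T\chi_iV_i$. Up to a translation, which does not affect the integrals in \eqref{eq:faint},
\[
U_n=V_nL_n,\qquad L_n=\conv{\tilde\chi_{n-1}}_h\cdots\conv{\tilde\chi_0}_h .
\]
By Lemma \ref{lem:cov}, the $\tilde\chi_i$ are independent copies of $\chi$, they are independent of the $V_n$, and each $V_n$ with $n\ge1$ is Haar-distributed. The fourth moments of the uniform distribution on the sphere give $\E\langle Va,(Vb)^3\rangle=\frac3{C+2}\langle a,b\rangle|b|^2$ for Haar-distributed $V$ and $a,b\in\R^C$. With $Q(x,z)=\int\langle x,z\rangle|z|^2$, we obtain
\begin{equation}\label{eq:cond}
\E[J\mid\tilde\chi]=\frac3{(C+2)N}\sum_{n=1}^Nb_n\big(Q(L_nx_R,L_ngz_R)-Q(L_nx_R,L_nz_R)\big).
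\end{equation}
To detect fluctuations, fix $v\in\R^2$ and set $Z=h\sum_{i<N}\tilde B_i(v)_{22}$, where $\tilde B_i$ is the matrix function $B$ of $\tilde\chi_i$. Then $\E Z=0$ and $\E Z^2\le KNh^2$.

\paragraph{Slowly varying images} Let $Q_2(z)$ be the Taylor coefficient of $\eps^2$ in $\E\,Q(\conv\chi_\eps x,\conv\chi_\eps z)$. Let $Q_1(z)$ be the coefficient of $\eps$ in $\E[B(v)_{22}\,Q(\conv\chi_\eps x,\conv\chi_\eps z)]$. We claim that, uniformly in $n\le N$ and $R\ge1$,
\begin{align}
\E\,Q(L_nx_R,L_nz_R)&=R^2Q(x,z)+nh^2Q_2(z)+O(1/R),\label{eq:Q2}\\
\E[Z\,Q(L_nx_R,L_nz_R)]&=R\,nh^2Q_1(z)+O(1).\label{eq:Q1}
\end{align}
A change of variables removes the dilation, multiplies $Q$ by $R^2$, and replaces $h$ by $\eta=h/R$. By the Fourier transform, $Q(x,z)$ is the integral over $\xi_1+\dots+\xi_4=0$ of a fixed linear functional of $\hat x(\xi_1)\otimes\hat z(\xi_2)\otimes\hat z(\xi_3)\otimes\hat z(\xi_4)$. For $\theta=(\theta_1,\dots,\theta_4)\in(\R^2)^4$, put
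\[
\mathcal T(\theta)=\E\bigotimes_{l=1}^4\hat\chi(\theta_l),\qquad \mathcal S(\theta)=\E\Big[B(v)_{22}\bigotimes_{l=1}^4\hat\chi(\theta_l)\Big].
\]
By independence, the two expectations in the claim amount to applying to this tensor the matrices $\mathcal T^n$ and $h\sum_{i<n}\mathcal T^{n-1-i}\mathcal S\mathcal T^i$, evaluated at $\theta=\eta\xi$. The matrix $\mathcal T$ is a contraction. Since $\E B=0$, we have $\mathcal T-I=O(|\theta|^2)$ and $\mathcal S=O(|\theta|)$. It follows that
\[
\mathcal T^n=I+n(\mathcal T-I)+O(n^2|\theta|^4),\qquad \mathcal T^{n-1-i}\mathcal S\mathcal T^i=\mathcal S+O(n|\theta|^3).
\]
Now replace $\mathcal T-I$ by its quadratic part and $\mathcal S$ by its linear part. These parts produce $Q_2$ and $Q_1$. Since $\hat x$ and $\hat z$ decay rapidly, the total errors are $R^2O(n\eta^3+n^2\eta^4)$ and $R^2O(nh\eta^2+n^2h\eta^3)$. As $nh^2$ is bounded, the claim follows.

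We have $Q(x,gz)=Q(x,z)$. Combining \eqref{eq:cond}, \eqref{eq:Q2} and \eqref{eq:Q1} thus gives
\begin{equation}\label{eq:J}
\E J=d_N\big(Q_2(gz)-Q_2(z)\big)+O(1/R),\qquad \E[ZJ]=R\,d_N\big(Q_1(gz)-Q_1(z)\big)+O(1),
\end{equation}
where $d_N=\frac3{(C+2)N}\sum_nb_nnh^2$. Since $\lambda>0$, we have $\liminf d_N>0$.

It remains to compute $Q_2$ and $Q_1$. For small $\eps$, the image $\conv\chi_\eps x$ equals $e_1$ on the support of $z'=\conv\chi_\eps z$. Hence $Q(\conv\chi_\eps x,z')=\int z'_1|z'|^2$, where
\[
z'=z+\eps B(\nabla)z+\tfrac{\eps^2}2B_2(\nabla)z+O(\eps^3).
\]

\paragraph{Proof of (ii)} Take $z=fe_1$ with a scalar function $f$. By \eqref{eq:second}, $\E B(\theta)_{11}^2=\frac2{C+2}\theta^T\Sigma\theta$ and $\sum_{l\ne1}\E B(\theta)_{l1}^2=\frac C{C+2}\theta^T\Sigma\theta$. An integration by parts gives
\begin{align*}
Q_2(z)&=\int\tfrac32f^2\,\nabla^T\Sigma\nabla f+f\,\E\Big[3B(\nabla f)_{11}^2+\sum_{l\ne1}B(\nabla f)_{l1}^2\Big]\\
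&=-\frac{2C}{C+2}\tr(\Sigma W),\qquad\text{where } W=\int f\,\nabla f\,\nabla f^T .
\end{align*}
Replacing $z$ by $gz$ replaces $W$ by $gWg^T$. Let $f=f_0(E\,\cdot)$, with a radial bump function $f_0\ge0$ and an invertible matrix $E$. Then $W$ is a positive multiple of $E^TE$. Since $g^T\Sigma g\ne\Sigma$, we can choose $E$ so that $Q_2(gz)\ne Q_2(z)$. By \eqref{eq:J}, $\liminf|\E J|>0$ for large $R$. By \eqref{eq:faint}, $\liminf|\E\,\Delta_g(\delta z_R)|>0$ for small $\delta$. \qed

\paragraph{Proof of (iii)} Take $z=f_1e_1+f_2e_2$. By \eqref{eq:second}, $\E[B(v)_{22}B(\theta)]=c_0(v^T\Sigma\theta)(e_2e_2^T-I/C)$. The multiple of $I$ contributes the integral of a derivative, which is zero. Therefore
\[
Q_1(z)=c_0\,v^T\Sigma p,\qquad p=\int f_1\nabla(f_2^2)=-\int f_2^2\,\nabla f_1 .
\]
Replacing $z$ by $gz$ replaces $p$ by $gp$. We obtain any $p\in\R^2$ by taking $f_1$ linear on the support of $f_2$. Since $\Sigma(g-I)\ne0$, we can choose $p$ and $v$ so that $Q_1(gz)\ne Q_1(z)$. By \eqref{eq:J} and \eqref{eq:faint}, $\liminf|\E[Z\Delta_g(\delta z_R)]|>0$ for large $R$ and small $\delta$. Since $\E Z=0$ and $\E Z^2$ is bounded, the Cauchy--Schwarz inequality bounds the variance of the defect from below. \qed

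\section{Plain \texorpdfstring{$\tanh$}{tanh} networks}\label{app:tanh}
A plain $\tanh$ network whose input is scaled by $N^{-1/2}$ and whose output is scaled by $N^{1/2}$ is the network \eqref{eq:net} with $\sigma(a)=\sqrt N\tanh(a/\sqrt N)$. Here $\sigma=\id+\phi_N/N$, where $\phi_N(a)=-a^3/3+O(a^5/N)$. The derivatives of $\phi_N$ are bounded uniformly in $N$ only on bounded intervals. We show that Theorems \ref{thm:rate} and \ref{thm:main} still hold for point-sampled smooth images.

Since $|\sigma'|\le1$, the first paragraph of the proof of Lemma \ref{lem:cont} gives $\norm{A_i}\le1+K/N$ throughout the training. Pass an unsampled smooth image through these layers. Its features are bounded in $H^1$, again because $|\sigma'|\le1$. We also have $|\sigma''(a)|\le2|a|/N$. With the norm $\norm x_{H^2}^2=\sum_{|\alpha|\le2}\norm{\nabla^\alpha x}_{L^2}^2$, the argument for \eqref{eq:low} then gives
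\[
\norm{x_{i+1}}_{H^2}\le\Big(1+\frac KN\big(1+\norm{a_i}_{L^\infty}\big)\Big)\norm{x_i}_{H^2}.
\]
The Brezis--Gallou\"et inequality \cite{BG} states that $\norm a_{L^\infty}\le K\big(1+\sqrt{\log(1+\norm a_{H^2})}\big)$ on bounded subsets of $H^1(\R^2)$. Hence $u_i=\log(e+\norm{x_i}_{H^2})$ satisfies $u_{i+1}\le(1+K/N)u_i$, and stays bounded.

All pre-activations of the training and test images thus lie in an interval that does not depend on $N$ or $h$. Those of the pixel network are samples of them. Multiplying $\phi_N$ by a fixed smooth cutoff, equal to one near this interval, changes neither the training nor the test outputs. The result satisfies Assumption \ref{ass:sigma} uniformly in $N$. This suffices, since our proofs use $\phi$ only through bounds on its derivatives and through its cubic Taylor polynomial at zero.

\end{document}
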